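# Nonparametric Spatial Prediction without Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau and Cadre showed that the kernel regression estimator of a mixing random field is uniformly strongly consistent on compact sets and asymptotically normal. We give short proofs of both theorems, under weaker hypotheses. The first proof bounds a tail probability with a single test function. The second compares a characteristic function with its independent counterpart through a telescoping sum. Neither uses blocks, coupling, or the asymptotic variance of a dependent sum. The results on spatial prediction follow.

*Index Terms* — Kernel regression estimation, Random fields, Mixing, Stein's method.

*AMS Classification*: 62G08, 62H11.

## 1 Introduction

A natural way to predict a spatial process at an unobserved site is to find observed sites with similar surroundings and to average the values recorded there. Biau and Cadre [2] analyzed this rule for a strictly stationary real field $(Z_{\mathbf j})$ on $(\mathbb N^*)^N$. Such a field extends to $\mathbb Z^N$ by stationarity, and we use that index set throughout.

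For $\mathbf n\in(\mathbb N^*)^N$, put $\mathcal I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. Limits are taken as $\min_k n_k\to\infty$, and "$\mathbf n$ large" means that $\min_k n_k$ exceeds some constant. The field is observed on $\mathcal O_{\mathbf n}=\mathcal I_{\mathbf n}\setminus\mathcal A$, where $\mathcal A$ is a fixed finite set containing the target site $\mathbf j_0$. Given a set $\mathcal V\subset\mathbb Z^N\setminus\{\mathbf 0\}$ with $d$ elements, let $\tilde Z_{\mathbf j}=(Z_{\mathbf j+\mathbf l})_{\mathbf l\in\mathcal V}$. With a kernel $K$ and a bandwidth $h$, the predictor is $\hat r(\tilde Z_{\mathbf j_0})$, where

$$
\hat r(x)=\frac{\sum_{\mathbf j\in\mathcal P_{\mathbf n}}Z_{\mathbf j}\,K\big((x-\tilde Z_{\mathbf j})/h\big)}{\sum_{\mathbf j\in\mathcal P_{\mathbf n}}K\big((x-\tilde Z_{\mathbf j})/h\big)},
\qquad
\mathcal P_{\mathbf n}=\{\mathbf j\in\mathcal O_{\mathbf n}:\mathbf j+\mathcal V\subset\mathcal O_{\mathbf n}\}.
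\tag{1.1}
$$

The analysis in [2] rests on two theorems about kernel regression, one on uniform consistency and one on asymptotic normality. We prove both. Their original proofs use the block decomposition and variance estimates of Tran [18]. For consistency, the blocks are coupled with independent copies, following Carbon, Tran and Wu [6], and Bernstein's inequality is applied. For normality, the small blocks are shown to be negligible and the large ones asymptotically independent.

Later work includes the uniform rates of Carbon, Francq and Tran [5], the exponential inequalities of Delyon [11], which involve conditional moments, and the spatial Bernstein inequality of Valenzuela-Domínguez, Krebs and Franke [19], which is proved by blocking. The closest predecessor of our normality proof is El Machkouri [12]. He avoids blocks in density estimation by using the Lindeberg method of Rio [17] and Dedecker [10]; see El Machkouri, Fan and Reding [13] for regression. The argument of [12] needs an auxiliary Gaussian field, a carefully tuned cutoff radius, and separate decoupling of first- and second-order Taylor terms. Ours needs none of these.

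Here the dependence is handled by two elementary inequalities, both proved in full from the covariance bound for bounded mixing variables.

- Proposition 4.1 replaces the blocks, the coupling and Bernstein's inequality at once. It belongs to Stein's method, applied to mixing fields by Bolthausen [3] and to tail bounds by Chatterjee [7] and Raič [16]. Its nested neighborhoods are standard under local dependence (Chen and Shao [9]). Its test function, a capped exponential, appears in Chen, Fang and Shao [8, Lemma 5.1], where the cap is eventually sent to infinity. We keep the cap at the level of the deviation, so that the mixing error is not multiplied by an exponential.
- Proposition 4.2 reduces normality to the independent case. It has the form of Newman's inequality [15] for associated variables. Its proof combines covariances of complex exponentials, as in Bardet, Doukhan, Lang and Ragache [1, Lemma 3], with the ordering of sites by distance used in [10, 12].

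Section 2 states the two theorems and compares their hypotheses with those of [2]. Section 3 applies them to the predictor (1.1). Section 4 contains their proofs.

## 2 Regression estimation for random fields

### 2.1 Notation and general hypotheses

Let $(X_{\mathbf j},Y_{\mathbf j})$ be a strictly stationary field of copies of a pair $(X,Y)$ that has a density on $\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$, and set $r(x)=\mathbf E[Y|X=x]$ and $v(x)=\mathrm{Var}[Y|X=x]$. Norms and distances are Euclidean.

The following standing assumptions are those of [2]. The kernel $K$ is a Lipschitz probability density with compact support, and $h=h(\mathbf n)\to0$. For some $a,b>0$,

$$
\mathbf E\exp(a|Y|^b)<\infty. \tag{2.1}
$$

Finally, let $\mathcal B(E)$ be the $\sigma$-field generated by $(X_{\mathbf j},Y_{\mathbf j})_{\mathbf j\in E}$. There are a constant $\kappa$ and a nonincreasing function $\chi$ tending to $0$ such that, for all finite $E,E'$,

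$$
\alpha(E,E'):=\sup_{A\in\mathcal B(E),\,B\in\mathcal B(E')}|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|
\le\kappa\min(|E|,|E'|)\,\chi\big(\mathrm{dist}(E,E')\big). \tag{2.2}
$$

We only use (2.2) when $|E|\le2$.

To treat regression and prediction together, we allow any nonrandom sets $\Lambda_{\mathbf n}\subset\mathcal I_{\mathbf n}$ with $|\Lambda_{\mathbf n}|/\hat{\mathbf n}\to1$, and define

$$
K_{\mathbf j}(x)=K\Big(\frac{x-X_{\mathbf j}}h\Big),\qquad
r_{\mathbf n}(x)=\frac{\sum_{\mathbf j\in\Lambda_{\mathbf n}}Y_{\mathbf j}K_{\mathbf j}(x)}{\sum_{\mathbf j\in\Lambda_{\mathbf n}}K_{\mathbf j}(x)}.
$$

The estimator of [2] corresponds to $\Lambda_{\mathbf n}=\mathcal I_{\mathbf n}$. We put $0/0=0$. This convention has no effect on the two theorems, whose proofs show that the normalized denominator has a positive limit.

### 2.2 Uniform strong consistency of $r_{\mathbf n}$

Let $\mathcal S\subset\mathbb R^d$ be compact. For ease of comparison, the hypotheses carry the labels they have in [2].

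**(H1)** The functions $f$ and $r$ are continuous on a neighborhood of $\mathcal S$, and $\inf_{\mathcal S}f>0$.

**(H3′)** There are constants $D,c\ge0$ such that, whenever $\|\mathbf j-\mathbf k\|>D$, the pair $(X_{\mathbf j},X_{\mathbf k})$ has a density satisfying $|f_{\mathbf j,\mathbf k}(z,z')-f(z)f(z')|\le c$ for all $z,z'$.

**Theorem 2.1** *Let $p=\big\lfloor(\hat{\mathbf n}h^d/(\log\hat{\mathbf n})^{1+2/b})^{1/N}\big\rfloor$. Suppose that* (H1) *and* (H3′) *hold and that*

$$
p\to\infty,\qquad
\sum_{\mathbf n\text{ large}}h^{-d(d+2)}(\log\hat{\mathbf n})^{(d+1)/b}\chi(p)<\infty. \tag{2.3}
$$

*Then $\sup_{x\in\mathcal S}|r_{\mathbf n}(x)-r(x)|\to0$ almost surely.*

This contains Theorem 2.1 of [2]. That theorem has the same $p$, and the terms of its series carry the extra factor $p^N(\log\hat{\mathbf n})^{d/b}$. Its hypothesis (H3) consists of (H3′) and an analogous bound for the pairs $(X_{\mathbf j},Y_{\mathbf j})$. It also assumes a condition (H2), a uniform version of (H5) below, which we do not need.

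**Corollary 2.1** *If $\chi$ decreases exponentially, then (2.3) may be replaced by $\hat{\mathbf n}h^d/(\log\hat{\mathbf n})^{1+N+2/b}\to\infty$.*

Indeed, $p/\log\hat{\mathbf n}\to\infty$ in this case. Hence $\chi(p)$ is eventually smaller than any given negative power of $\hat{\mathbf n}$, while $h^{-d}\le\hat{\mathbf n}$.

### 2.3 Asymptotic normality of $r_{\mathbf n}$

Now let $x$ be a given point of $\mathbb R^d$.

**(H4)** The functions $f$ and $r$ are Lipschitz near $x$, $v$ is continuous at $x$, and $v(x)f(x)>0$.

**(H5)** $\mathbf E[K_{\mathbf j}(x)K_{\mathbf k}(x)]=\mathrm O(h^{d+1})$ for each pair $\mathbf j\ne\mathbf k$.

**Theorem 2.2** *Suppose that* (H3′), (H4) *and* (H5) *hold and that*

(i) $\hat{\mathbf n}h^{d+2}\to0$;

(ii) $\hat{\mathbf n}h^d/(\log\hat{\mathbf n})^{2/b}\to\infty$;

(iii) $\sum_{k\ge1}k^{N-1}\chi(k)^\delta<\infty$ *for some $0<\delta<1/2$.*

*Then, with $\sigma^2(x)=v(x)f(x)^{-1}\int K^2$,*

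$$
\frac{\sqrt{\hat{\mathbf n}h^d}}{\sigma(x)}\big(r_{\mathbf n}(x)-r(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,1).
$$

This contains Theorem 2.2 of [2]. Condition (i) is unchanged. Conditions (ii) and (iii) follow, respectively, from the requirements

$$
\hat{\mathbf n}h^{d(1+2\delta N)}(\log\hat{\mathbf n})^{-8N/b}\to\infty
\quad\text{and}\quad
h^{-d\delta}(\log\hat{\mathbf n})^{2/b}\sum_{k\ge q}k^{N-1}\chi(k)^\delta\to0
$$

imposed there. The further conditions of [2] on the block length $q$ are not needed. Such conditions were already removed for density estimation in [12], under a mixing assumption slightly weaker than (iii).

If $\chi$ decreases exponentially, then (iii) is automatic, and we recover Corollary 2.2 of [2]. If $Y$ is bounded, one may take $b=\infty$ in Theorem 2.2, by using the constant truncation level $\gamma=1+\|Y\|_\infty$ in its proof.

## 3 Spatial prediction

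Take $X_{\mathbf j}=\tilde Z_{\mathbf j}$, $Y_{\mathbf j}=Z_{\mathbf j}$ and $\Lambda_{\mathbf n}=\mathcal P_{\mathbf n}$, and keep the standing assumptions. This choice is allowed because $|\mathcal I_{\mathbf n}\setminus\mathcal P_{\mathbf n}|=\mathrm O(\hat{\mathbf n}/\min_kn_k)$, and it gives $r_{\mathbf n}=\hat r$.

**Corollary 3.1** *If the hypotheses of Theorem 2.1 hold for every compact $\mathcal S$, then $\hat r(\tilde Z_{\mathbf j_0})\to r(\tilde Z_{\mathbf j_0})$ almost surely.*

**Proof of Corollary 3.1** Almost surely, $\hat r\to r$ uniformly on every closed ball of integer radius centered at the origin. One of these balls contains $\tilde Z_{\mathbf j_0}$. ■

For the limit law we make the two further assumptions of [2]. The first is $\varphi$-mixing: for some function $\varphi$ tending to $0$,

$$
|\mathbf P(A|B)-\mathbf P(A)|\le\varphi\big(\mathrm{dist}(E,E')\big) \tag{3.1}
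$$

whenever $E,E'$ are finite, $A\in\mathcal B(E)$, $B\in\mathcal B(E')$ and $\mathbf P(B)>0$. We may take $\varphi$ nonincreasing. The second is the following.

**(H6)** For all $\mathbf j\ne\mathbf k$, some coordinate $Z_{\mathbf l}$ of $\tilde Z_{\mathbf k}$ is such that $(\tilde Z_{\mathbf j},Z_{\mathbf l})$ has a locally bounded density on $\mathbb R^{d+1}$.

**Corollary 3.2** *Suppose that* (H3′), (H6), *(3.1) and conditions* (i)–(iii) *of Theorem 2.2 hold, and that* (H4) *holds at every $x$. Then*

$$
L_{\mathbf n}:=\frac{\sqrt{\hat{\mathbf n}h^d}}{\sigma(\tilde Z_{\mathbf j_0})}\big(\hat r(\tilde Z_{\mathbf j_0})-r(\tilde Z_{\mathbf j_0})\big)\xrightarrow{\mathcal D}\mathcal N(0,1).
$$

**Proof of Corollary 3.2** The bounded product $K_{\mathbf j}(x)K_{\mathbf k}(x)$ vanishes unless $(\tilde Z_{\mathbf j},Z_{\mathbf l})$ lies within $\mathrm O(h)$ of a fixed point. Thus (H6) implies (H5) at every $x$.

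Fix $R>0$. Let $L^R_{\mathbf n}(x)$ be the normalized error of Theorem 2.2, computed from the sites of $\mathcal P_{\mathbf n}$ at distance at least $R$ from $\mathbf j_0$. By that theorem, $L^R_{\mathbf n}(x)\xrightarrow{\mathcal D}\mathcal N(0,1)$ for every $x$. For each of the finitely many omitted sites $\mathbf j$, (H6) gives $\tilde Z_{\mathbf j}\ne\tilde Z_{\mathbf j_0}$ almost surely, so $K_{\mathbf j}(\tilde Z_{\mathbf j_0})$ is eventually zero. Hence $\mathbf P\big(L_{\mathbf n}\ne L^R_{\mathbf n}(\tilde Z_{\mathbf j_0})\big)\to0$.

By (3.1), the joint law of $\tilde Z_{\mathbf j_0}$ and the retained observations differs from the product of their two laws by at most $\varphi(R)$ on any Borel set. This is the standard inequality $\beta\le\varphi$ between mixing coefficients [4]. Therefore, for $t\in\mathbb R$,

$$
\Big|\mathbf P(L_{\mathbf n}\le t)-\int\mathbf P\big(L^R_{\mathbf n}(x)\le t\big)f(x)\,\mathrm dx\Big|\le\varphi(R)+\mathrm o(1).
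$$

By dominated convergence, the integral tends to the standard normal distribution function at $t$. Now let $R\to\infty$. ■

## 4 Proofs

### 4.1 Truncation and general notation

Constants $c$ may change at each occurrence. They never depend on $\mathbf n$, on the sites, or on $x\in\mathcal S$.

For complex variables, write $\mathrm{Cov}(U,U')=\mathbf E[UU']-\mathbf EU\,\mathbf EU'$. Ibragimov's covariance inequality [14] states that $|\mathrm{Cov}(U,U')|\le4\alpha(E,E')\|U\|_\infty\|U'\|_\infty$ when $U$ and $U'$ are real and measurable with respect to $\mathcal B(E)$ and $\mathcal B(E')$, respectively. For complex variables, $4$ becomes $16$. With $C_0=32\kappa$, (2.2) thus gives

$$
|\mathrm{Cov}(U,U')|\le C_0\|U\|_\infty\|U'\|_\infty\,\chi\big(\mathrm{dist}(E,E')\big)\qquad\text{if }|E|\le2. \tag{4.1}
$$

We truncate as in [2], setting $\gamma=(3a^{-1}\log\hat{\mathbf n})^{1/b}$ and $Y^*_{\mathbf j}=Y_{\mathbf j}\mathbf 1_{(|Y_{\mathbf j}|\le\gamma)}$. By (2.1) and the Markov and Cauchy–Schwarz inequalities,

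$$
\mathbf P(|Y|>\gamma)\le c\,\hat{\mathbf n}^{-3},\qquad
\mathbf E\big[(1+Y^2)\mathbf 1_{(|Y|>\gamma)}\big]\le c\,\hat{\mathbf n}^{-3/2}. \tag{4.2}
$$

Since $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$, the Borel–Cantelli lemma shows that almost surely, for $\mathbf n$ large, $Y^*_{\mathbf j}=Y_{\mathbf j}$ for all $\mathbf j\in\Lambda_{\mathbf n}$. In both theorems we may therefore replace $Y_{\mathbf j}$ by $Y^*_{\mathbf j}$ in the definition of $r_{\mathbf n}$.

In both theorems, $f$ is bounded near the points $x$ under consideration. Together with (H3′), this gives, for $\mathbf n$ large,

$$
\mathbf EK_{\mathbf j}(x)\le ch^d,\qquad
\mathbf E[K_{\mathbf j}(x)K_{\mathbf k}(x)]\le ch^{2d}\quad\text{if }\|\mathbf j-\mathbf k\|>D. \tag{4.3}
$$

### 4.2 General results

In this paragraph, all sites range over a finite set $\Lambda$. Each $\xi_{\mathbf j}$ is a real $\mathcal B(\{\mathbf j\})$-measurable variable with $|\xi_{\mathbf j}|\le M$, and $S=\sum_{\mathbf j}\xi_{\mathbf j}$.

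**Proposition 4.1** *Suppose that the $\xi_{\mathbf j}$ are centered. Let $p\ge1$ be an integer, and let $V=\sum_{\mathbf k}\sum_{\mathbf j:\|\mathbf j-\mathbf k\|<p}\mathbf E|\xi_{\mathbf j}\xi_{\mathbf k}|$. If $\lambda,t>0$ satisfy $(4p)^N\lambda M\le1$ and $e^2\lambda V\le t$, then*

$$
\mathbf P(S\ge2t)\le\frac{e^{-\lambda t}}{\lambda t}+\frac{4C_0|\Lambda|M\chi(p)}t .
$$

**Proof of Proposition 4.1** Let $G(s)=\min\{1,e^{\lambda(s-2t)}\}$. On any interval $[s-1/\lambda,s+1/\lambda]$, this function is bounded by $eG(s)$ and is Lipschitz with constant $e\lambda G(s)$.

Fix $\mathbf k$. Let $S'$ and $S''$ be the sums of the $\xi_{\mathbf j}$ over $\|\mathbf j-\mathbf k\|\ge p$ and over $\|\mathbf j-\mathbf k\|\ge2p$, respectively. At most $(4p)^N$ sites are omitted from $S''$, so both $S$ and $S'$ lie within $1/\lambda$ of $S''$. Hence

$$
\xi_{\mathbf k}G(S)\le\xi_{\mathbf k}G(S')+e\lambda\sum_{\mathbf j:\|\mathbf j-\mathbf k\|<p}|\xi_{\mathbf j}\xi_{\mathbf k}|\,G(S'').
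$$

The sites of $S'$ are at distance at least $p$ from $\mathbf k$. Those of $S''$ are at distance at least $p$ from each pair $\{\mathbf j,\mathbf k\}$ in the sum. Applying (4.1) to every term, and then using $G(S'')\le eG(S)$, we get

$$
\begin{aligned}
\mathbf E[\xi_{\mathbf k}G(S)]
&\le C_0M\chi(p)+e\lambda\sum_{\mathbf j:\|\mathbf j-\mathbf k\|<p}\Big(\mathbf E|\xi_{\mathbf j}\xi_{\mathbf k}|\;\mathbf EG(S'')+C_0M^2\chi(p)\Big)\\
&\le(1+e)C_0M\chi(p)+e^2\lambda\,\mathbf EG(S)\sum_{\mathbf j:\|\mathbf j-\mathbf k\|<p}\mathbf E|\xi_{\mathbf j}\xi_{\mathbf k}|.
\end{aligned}
$$

Summing over $\mathbf k$ and using $e^2\lambda V\le t$ yields

$$
\mathbf E[(S-t)G(S)]\le4C_0|\Lambda|M\chi(p).
$$

The proposition now follows from the pointwise bound

$$
(s-t)G(s)\ge t\,\mathbf 1_{(s\ge2t)}-e^{-\lambda t}/\lambda .
$$

This bound is clear for $s\ge t$. For $s<t$ it reduces to $ue^{-u}\le1$ with $u=\lambda(t-s)$. ■

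**Proposition 4.2** *Whether or not the $\xi_{\mathbf j}$ are centered,*

$$
\Big|\mathbf Ee^{iS}-\prod_{\mathbf j}\mathbf Ee^{i\xi_{\mathbf j}}\Big|\le\sum_{\mathbf j\ne\mathbf k}\theta_{\mathbf j,\mathbf k},
$$

*where*

$$
\theta_{\mathbf j,\mathbf k}=\min\Big\{C_0M^2\chi(\|\mathbf j-\mathbf k\|),\ \ \mathbf E|\xi_{\mathbf j}\xi_{\mathbf k}|+\mathbf E|\xi_{\mathbf j}|\,\mathbf E|\xi_{\mathbf k}|\Big\}.
$$

**Proof of Proposition 4.2** Pick $\mathbf k\in\Lambda$ and list the other sites as $\mathbf j_1,\dots,\mathbf j_m$, from the farthest from $\mathbf k$ to the nearest. Put $\Pi_0=1$ and $\Pi_l=\Pi_{l-1}\exp(i\xi_{\mathbf j_l})$. Then

$$
\mathbf Ee^{iS}-\mathbf Ee^{i\xi_{\mathbf k}}\,\mathbf E\Pi_m=\sum_{l=1}^m\mathrm{Cov}\big(e^{i\xi_{\mathbf k}}-1,\ \Pi_l-\Pi_{l-1}\big).
$$

The two arguments of the $l$-th covariance are bounded in modulus by $|\xi_{\mathbf k}|$ and $|\xi_{\mathbf j_l}|$. The second one involves only sites at distance at least $\|\mathbf j_l-\mathbf k\|$ from $\mathbf k$. By (4.1) and the triangle inequality, this covariance has modulus at most $\theta_{\mathbf j_l,\mathbf k}$. Since $|\mathbf Ee^{i\xi_{\mathbf k}}|\le1$, induction on $|\Lambda|$ completes the proof. ■

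### 4.3 Proof of Theorem 2.1

To treat the numerator and denominator together, let $W_{\mathbf j}$ denote either $Y_{\mathbf j}^*$ or $1$, so that $|W_{\mathbf j}|\le\gamma$ for $\mathbf n$ large. For $x\in\mathcal S$, put

$$
\xi_{\mathbf j}=W_{\mathbf j}K_{\mathbf j}(x)-\mathbf E[W_{\mathbf j}K_{\mathbf j}(x)],\qquad S(x)=\sum_{\mathbf j\in\Lambda_{\mathbf n}}\xi_{\mathbf j}.
$$

We have $|\xi_{\mathbf j}|\le\gamma\big(K_{\mathbf j}(x)+\mathbf EK_{\mathbf j}(x)\big)$. By (4.3) and the boundedness of $K$, $\mathbf E|\xi_{\mathbf j}\xi_{\mathbf k}|$ is always at most $c\gamma^2h^d$, and is at most $c\gamma^2h^{2d}$ when $\|\mathbf j-\mathbf k\|>D$. In Proposition 4.1 we thus have

$$
M=c\gamma,\qquad V\le c\,\hat{\mathbf n}\gamma^2(h^d+p^Nh^{2d}).
$$

Fix $\varepsilon>0$, on which the constants may now depend. Take $t=\varepsilon\hat{\mathbf n}h^d$ and $\lambda=(d+3)(\log\hat{\mathbf n})/t$. The definition of $p$ gives $\lambda\le c/(\gamma^2p^N)$, so that

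$$
(4p)^N\lambda M\le c/\gamma\to0,\qquad \lambda V/t\le c\,(p^{-N}+h^d)\to0 .
$$

For $\mathbf n$ large, Proposition 4.1 therefore applies to $\pm S(x)$ at every $x\in\mathcal S$, and gives

$$
\mathbf P\big(|S(x)|\ge2t\big)\le c\,\hat{\mathbf n}^{-d-3}+c\,\gamma h^{-d}\chi(p).
$$

The function $x\mapsto S(x)$ is Lipschitz with constant $c\,\hat{\mathbf n}\gamma/h$. Hence $\sup_{\mathcal S}|S|$ exceeds by at most $t$ the maximum of $|S|$ over a nonrandom net of at most $c\,(\gamma h^{-d-1})^d$ points of $\mathcal S$. This number is at most $c\,\hat{\mathbf n}^{d+1}$, because $p\ge1$ implies $\gamma h^{-d}\le c\,\hat{\mathbf n}$. Consequently, for $\mathbf n$ large,

$$
\mathbf P\Big(\sup_{x\in\mathcal S}|S(x)|\ge3\varepsilon\hat{\mathbf n}h^d\Big)\le c\,\hat{\mathbf n}^{-2}+c\,\gamma^{d+1}h^{-d(d+2)}\chi(p).
$$

The right side is summable by (2.3). By the Borel–Cantelli lemma, $\sup_{\mathcal S}|S|/(\hat{\mathbf n}h^d)\to0$ almost surely.

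It remains to identify the expectations. By (H1), $f$ and $rf$ are uniformly continuous on a compact neighborhood of $\mathcal S$. Using (4.2), we obtain, uniformly on $\mathcal S$,

$$
\begin{aligned}
h^{-d}\,\mathbf EK_{\mathbf j}(x)&=\int K(z)f(x-hz)\,\mathrm dz\to f(x),\\
h^{-d}\,\mathbf E[Y^*_{\mathbf j}K_{\mathbf j}(x)]&=\int K(z)(rf)(x-hz)\,\mathrm dz+\mathrm O(\hat{\mathbf n}^{-3/2}h^{-d})\to r(x)f(x).
\end{aligned}
$$

After division by $\hat{\mathbf n}h^d$, the numerator and denominator of $r_{\mathbf n}$ thus converge almost surely to $rf$ and $f$, uniformly on $\mathcal S$. Since $\inf_{\mathcal S}f>0$ and $r$ is bounded on $\mathcal S$, the theorem follows. ■

### 4.4 Proof of Theorem 2.2

Assume the hypotheses of the theorem. One lemma handles both the numerator and the denominator.

**Lemma 4.1** *Let $\eta_{\mathbf j}=w_{\mathbf n}(Y_{\mathbf j})K_{\mathbf j}(x)$, where $w_{\mathbf n}$ is a real Borel function with $|w_{\mathbf n}|\le c\gamma/\sqrt{\hat{\mathbf n}h^d}$. If $\hat{\mathbf n}\,\mathbf E\eta_{\mathbf j}\to\mu$ and $\hat{\mathbf n}\,\mathbf E\eta_{\mathbf j}^2\to s^2\ge0$, then $\sum_{\mathbf j\in\Lambda_{\mathbf n}}\eta_{\mathbf j}\xrightarrow{\mathcal D}\mathcal N(\mu,s^2)$.*

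**Proof of Lemma 4.1** Fix $u\in\mathbb R$ and apply Proposition 4.2 to $\xi_{\mathbf j}=u\eta_{\mathbf j}$. For pairs at distance greater than $D$, use (4.3). For the other pairs, use also (H5); by stationarity, only finitely many differences $\mathbf j-\mathbf k$ are involved. We obtain

$$
\begin{aligned}
\Big|\mathbf Ee^{iu\sum\eta_{\mathbf j}}-\big(\mathbf Ee^{iu\eta_{\mathbf j}}\big)^{|\Lambda_{\mathbf n}|}\Big|
&\le\frac{c\gamma^2}{h^d}\Big(h^{d+1}+\sum_{\mathbf l\in\mathbb Z^N\setminus\{\mathbf 0\}}\min\{\chi(\|\mathbf l\|),h^{2d}\}\Big)\\
&\le c\gamma^2\big(h+h^{d(1-2\delta)}\big).
\end{aligned}
$$

The last step uses $\min\{\chi,h^{2d}\}\le\chi^\delta h^{2d(1-\delta)}$ and condition (iii). The bound tends to $0$, since $\gamma$ grows logarithmically and, by (i), $h\le\hat{\mathbf n}^{-1/(d+2)}$ for $\mathbf n$ large.

By (ii), $\|\eta_{\mathbf j}\|_\infty\to0$, so $\mathbf E|\eta_{\mathbf j}|^3=\mathrm o(1/\hat{\mathbf n})$. Taylor's formula gives

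$$
\big(\mathbf Ee^{iu\eta_{\mathbf j}}\big)^{|\Lambda_{\mathbf n}|}
=\Big(1+\frac{iu\mu-u^2s^2/2+\mathrm o(1)}{\hat{\mathbf n}}\Big)^{|\Lambda_{\mathbf n}|}\to e^{iu\mu-u^2s^2/2},
$$

and Lévy's continuity theorem concludes the proof. ■

Whenever the denominator is positive, we have

$$
\sqrt{\hat{\mathbf n}h^d}\,\big(r_{\mathbf n}(x)-r(x)\big)
=\frac{(\hat{\mathbf n}h^d)^{-1/2}\sum_{\mathbf j\in\Lambda_{\mathbf n}}\big(Y^*_{\mathbf j}-r(x)\big)K_{\mathbf j}(x)}{(\hat{\mathbf n}h^d)^{-1}\sum_{\mathbf j\in\Lambda_{\mathbf n}}K_{\mathbf j}(x)}.
$$

For the denominator, take $w_{\mathbf n}=1/(\hat{\mathbf n}h^d)$. Then $\hat{\mathbf n}\,\mathbf E\eta_{\mathbf j}\to f(x)$ and $\hat{\mathbf n}\,\mathbf E\eta_{\mathbf j}^2\le c/(\hat{\mathbf n}h^d)\to0$. By the lemma, the denominator tends to $f(x)>0$ in probability.

For the numerator, take $w_{\mathbf n}(Y_{\mathbf j})=(Y^*_{\mathbf j}-r(x))/\sqrt{\hat{\mathbf n}h^d}$. By (H4), the function $\Delta(z)=r(x-hz)-r(x)$ is $\mathrm O(h)$ uniformly on the support of $K$. Using (4.2), (H4), (i) and (ii), we find

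$$
\begin{aligned}
\hat{\mathbf n}\,\mathbf E\eta_{\mathbf j}
&=\sqrt{\hat{\mathbf n}h^d}\int K(z)\Delta(z)f(x-hz)\,\mathrm dz+\mathrm O(\hat{\mathbf n}^{-1}h^{-d/2})\to0,\\
\hat{\mathbf n}\,\mathbf E\eta_{\mathbf j}^2
&=\int K^2(z)\big(v(x-hz)+\Delta(z)^2\big)f(x-hz)\,\mathrm dz+\mathrm O(\hat{\mathbf n}^{-3/2}h^{-d})\to v(x)f(x)\int K^2 .
\end{aligned}
$$

By the lemma, the numerator converges in distribution to $\mathcal N\big(0,v(x)f(x)\int K^2\big)$. Slutsky's theorem shows that the ratio converges in distribution to $\mathcal N(0,\sigma^2(x))$. ■
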